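# Backpropagation Through Time with Folded Checkpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

With room for $m$ hidden states, checkpointing differentiates $t$ steps of a recurrent network in about $t^{1+1/m}$ operations, and no placement of checkpoints does better. We show that nonlinear networks with analytic cores obey a different law. Let $B$ be the working precision and $\kappa$ a condition number of the run. In the memory of $m$ hidden states, for any $m$ above an absolute constant, the gradient can be computed to full precision in $t^{1+O(\log\kappa/(mB))}$ operations, up to logarithmic factors. The algorithm folds a whole stack of checkpoints into two vectors and cancels the resulting error by extrapolation. Well-conditioned networks, including a family of deep gated networks with arbitrarily long dependencies, are differentiated in $O(t\log^3t)$ operations within a constant multiple of the memory of a forward pass. For wide networks, a lower bound against all black-box algorithms shows that the exponent of the overhead is optimal up to a constant factor.

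## 1 Introduction

A recurrent neural network (RNN) can be evaluated while holding a single hidden state. Backpropagation through time (BPTT) (Werbos, 1990) needs the hidden states in reverse order, so it must store or recompute them. Gruslys et al. (2016) asked how fast this can be done within a given memory budget. Their dynamic program finds the best policy for keeping $m$ states on a stack. For fixed $m$ its cost grows as $t^{1+1/m}$, so constant memory brings a polynomial slowdown.

That answer assumes that a unit of memory holds one state of the network. We remove the assumption and measure memory in bits. A hidden state with $d$ units at precision $B$ takes $dB$ bits. Our main result is that, with $mdB$ bits, the worst-case number of core operations is

$$
t^{\,1+\Theta\left(\frac{\log\kappa}{mB}\right)} \tag{1}
$$

up to logarithmic factors. Roughly, $\log\kappa$ is the number of leading bits of each activation that must be right for the backward pass to stay bounded. A checkpoint therefore costs about $\log\kappa$ bits per unit, however many bits of the gradient are wanted. At the usual precision $B=\Theta(\log t)$, the slowdown is $\kappa^{\Theta(1/m)}$ in place of $t^{1/m}$.

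The algorithm is deterministic and returns the gradient of the original network. It calls only the ordinary forward and backward routines, on real inputs. The cores may be nonlinear and need not be invertible.

## 2 Background and related work

This section fixes the model and reviews earlier ways of saving memory. Logarithms are to base 2, and $t\ge4$.

### 2.1 Backpropagation through time

**Definition 1.** A **run** consists of real parameters $\theta$, an initial state $h_0\in\mathbb R^d$, and differentiable **cores** $(f_i,\ell_i)$, $1\le i\le t$. Its states and loss are

$$
h_i=f_i(h_{i-1};\theta),\qquad \mathcal L=\sum_{i=1}^t\ell_i(h_{i-1};\theta).
$$

Inputs and targets are absorbed into the index $i$, so deep feed-forward chains are included. We suppress $\theta$ and write $J_i=\partial_hf_i$, $P_i=\partial_\theta f_i$, $a_i=\nabla_h\ell_i$ and $c_i=\nabla_\theta\ell_i$.

A *forward operation* evaluates $f_i(z)$. A *backward operation* at state $z$ updates an adjoint $\lambda$ and a gradient accumulator $g$:

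$$
\lambda_{i-1}=J_i(z)^\top\lambda_i+a_i(z),\qquad g\leftarrow g+P_i(z)^\top\lambda_i+c_i(z). \tag{2}
$$

Starting from $\lambda_t=0$ and $g=0$, and applying (2) at $z=h_{i-1}$ for $i=t,\dots,1$, gives $g=\nabla_\theta\mathcal L$.

All numbers have finite precision. An operation *at precision $\beta$* is deterministic, takes and returns multiples of $2^{-\beta}$, and errs by at most $2^{-\beta}$ in each coordinate. Memory means all bits kept between operations, apart from the read-only description of the run and the gradient accumulator. Like Gruslys et al., we allow one working core in which the operations are carried out.

### 2.2 Stability

Fix a norm on $\mathbb C^d$ with $\|x\|_\infty\le\|x\|\le D\|x\|_\infty$, and let $\|\cdot\|_*$ be its dual.

**Definition 2.** Let $K,H,A\ge1$ and $0<\rho\le1$, and put $\mathcal B_i=\{z\in\mathbb C^d:\|z-h_i\|<\rho\}$. A run is **stable** with these constants if:

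1. $\|h_i\|\le H$ for all $i$.
2. The maps $f_i,P_i,a_i,c_i$ extend holomorphically from the real points of $\mathcal B_{i-1}$ to all of $\mathcal B_{i-1}$. There, $\|a_i\|_*$, $\|c_i\|_\infty$ and the norm of each column of $P_i$ are at most $A$.
3. $\|J_i(z_{i-1})\cdots J_{p+1}(z_p)\|\le K$ for all $p<i$ and all choices of $z_j\in\mathcal B_j$.

The last condition says that gradients do not explode in a tube around the trajectory. They are free to vanish in some directions and persist in others. Every run with analytic cores is stable for some constants, and Section 3.4 estimates them.

**Definition 3.** The **condition number** of a stable run, and its **working precision** for a target error $0<\varepsilon\le1$, are

$$
\kappa=\frac{2KH}{\rho},\qquad B=\left\lceil\log\frac{2\,t\,d\,D\,K\,H\,A}{\rho\,\varepsilon}\right\rceil .
$$

Note that $1\le\log\kappa\le B$, and that $\kappa$ does not depend on $\varepsilon$. The algorithm is given the constants of Definition 2.

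### 2.3 Trading memory for computation

Griewank (1992) showed that $O(\log t)$ checkpoints suffice for $O(t\log t)$ time. His binomial schedules are optimal among checkpoint schedules (Griewank and Walther, 2000) and cost $\Theta(t^{1+1/m})$ for fixed $m$. Chen et al. (2016), Gruslys et al. (2016) and Beaumont et al. (2024) developed such schedules for neural networks. Lossy compression of stored values saves further memory but changes the gradient (Kukreja et al., 2019; Chakrabarti and Moseley, 2019).

A second approach runs the network backwards. It either changes the architecture (Gomez et al., 2017; Sander et al., 2021) or records the bits that each step forgets (Maclaurin et al., 2015; MacKay et al., 2018). At a constant rate of forgetting, this record grows linearly in $t$. Krylov et al. (2026) propagate adjoints forwards through inverted Jacobians and store extra data where that is impossible. Forward-mode differentiation (Williams and Zipser, 1989) keeps no history, but pays a factor equal to the number of parameters.

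Our algorithm uses two known devices. One is the reversible two-register coupling of Maclaurin et al., Gomez et al. and Sander et al. The other is Richardson extrapolation. Its algebraic counterpart, interpolation in an auxiliary scalar, removes unwanted terms in the work of Bini (1980) and Cook and Mertz (2024). We apply these devices to the checkpoint stack, and prove that the combination withstands both nonlinearity and rounding.

## 3 Backpropagation through time with folded checkpoints

Two simple attempts motivate the construction.

The first is to round every checkpoint to $b$ bits. A stack of depth $M$ then takes only $Mb$ bits per unit. However, the gradient generally acquires an error of order $2^{-b}$, and the discarded bits are gone.

The second is to replace the recurrence by $h_i=f_i(h_{i-1})+wh_{i-2}$ for a small $w\ne0$. This can be run backwards from two vectors. However, the numbers lengthen by $\Theta(\log(1/w))$ bits per step, so memory is linear in $t$. The gradient also belongs to a different network.

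We apply the second idea only when a checkpoint is pushed. The numbers then lengthen $M$ times rather than $t$ times. The checkpoints are inaccurate, as in the first attempt, but their error is now an analytic function of one scalar and can be cancelled.

### 3.1 Folded state memorization (BPTT-FSM)

Choose a depth $M$ and put $k=\lceil t^{1/M}\rceil$. Split the sequence into at most $k$ blocks of length at most $k^{M-1}$, and treat them recursively from last to first. Ordinary checkpointing would hold a stack $x_0,\dots,x_{M-1}$, where $x_j$ is the state at the start $p_j$ of the current block of depth $j$.

BPTT-FSM holds only the top two entries. Let $F_{p\to p'}(x)$ be the result of rounding $x$ to precision $\beta$ and applying forward operations $p+1,\dots,p'$. Let $x_{-1}=0$, and let $x_0$ be $h_0$ rounded to precision $\beta$. A **push** overwrites $x_{j-1}$ with

$$
x_{j+1}=F_{p_j\to p_{j+1}}(x_j)+w\,x_{j-1}. \tag{3}
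$$

A **pop** repeats the same forward operations and overwrites $x_{j+1}$ with

$$
x_{j-1}=\big(x_{j+1}-F_{p_j\to p_{j+1}}(x_j)\big)/w. \tag{4}
$$

We take $w$ to be a positive multiple of $2^{-b}$ and do the vector arithmetic in (3) and (4) exactly. Since $F$ is deterministic, a pop restores the old entry bit for bit, whatever the cores have forgotten.

At the deepest level, the backward operation for step $i$ is applied at

$$
z_{i-1}=F_{p_{M-1}\to i-1}(x_{M-1}). \tag{5}
$$

We call one execution of this recursion a **sweep**, and write $\hat g(w)$ for the sum of its gradient increments. Pseudocode is in Appendix A.

### 3.2 Removing the folding error

In exact arithmetic, (3) and (5) with $w=0$ would give the true gradient, but the stack could not be popped. We therefore run $M$ sweeps with nonzero couplings and extrapolate:

$$
\hat g=\sum_{q=1}^{M}(-1)^{q-1}\binom Mq\,\hat g(q2^{-b}). \tag{6}
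$$

The weights are integers, so all sweeps can add exactly into one accumulator. The parameters are

$$
s=\left\lceil\frac{2B+2}{M}\right\rceil,\qquad b=s+3+\lceil\log(M^2\kappa)\rceil,\qquad\beta=B+2+(s+1)M. \tag{7}
$$

For nonlinear cores, (6) is not an exact identity. Moreover, the states $z_0,\dots,z_{t-1}$ of a sweep do not lie on any single trajectory, and each one alters the adjoint of all earlier steps. Condition 3 of Definition 2 controls this effect. Under it, the unrounded sweep is a bounded holomorphic function on the disc $|w|<1/(4M\kappa)$, and each additional sweep gains $s$ bits.

### 3.3 Analytical upper bound for BPTT-FSM

**Theorem 1.** *For every stable run and every integer $1\le M\le\lceil\log t\rceil$, BPTT-FSM returns $\hat g$ with $\|\hat g-\nabla_\theta\mathcal L\|_\infty\le\varepsilon$. It uses at most $4M^2t^{1+1/M}$ forward and $Mt$ backward operations, at precision $O(B)$. Besides $O(\log t)$ control bits, it stores four vectors of dimension $d$, with*

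$$
O\big(B+M\log(M\kappa)\big)
$$

*bits per coordinate. The accumulator needs $O(B)$ bits per parameter.*

An ordinary stack of the same depth takes $\Theta(MB)$ bits per coordinate. Choosing $M$ to fit a budget gives the upper half of (1).

**Corollary 1.** *There is an absolute constant $C$ such that, for every $m\ge C$, the gradient of a stable run can be computed to error $\varepsilon$ with $mdB$ bits of memory and*

$$
O\big(t^{\,1+C\log\kappa/(mB)}\log^3t\big)
$$

*operations. If $\kappa\le(\log t)^{O(1)}$, then $O(dB)$ bits and $O(t\log^3t)$ operations suffice.*

Both statements are proved in Appendix B.

### 3.4 Condition numbers of recurrent networks

Consider a stack of $L$ gated layers with state $h=(h^1,\dots,h^L)$. Put $\tilde h^0=0$. Step $i$ computes the new state $\tilde h$ layer by layer:

$$
\begin{aligned}
r^l&=\sigma(W_lh^l+V_l\tilde h^{l-1}+\alpha_{i,l}),\\
y^l&=\tanh(W'_lh^l+V'_l\tilde h^{l-1}+\alpha'_{i,l}),\\
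\tilde h^l&=(1-r^l)\odot h^l+r^l\odot y^l .
\end{aligned} \tag{8}
$$

Here $\sigma$ is the logistic function, and the real vectors $\alpha,\alpha'$ carry inputs and biases. We take $\|h_0\|_\infty\le1$ and a squared-error loss on a linear read-out. With $W_l=W'_l=0$, this is a stack of minimal GRUs (Feng et al., 2024) with $\tanh$ candidates.

**Proposition 1.** *Suppose that the absolute row sums of $W_l,W'_l$ are at most $1/20$, and those of $V_l,V'_l$ are at most $\gamma/20$, where $\gamma\ge1$. Then every run of (8) is stable with $\kappa=2\gamma^{L-1}$, whatever its length, width and inputs.*

For fixed $L$ and $\gamma$, these networks are therefore differentiated in $O(t\log^3t)$ operations within the memory of $O(1)$ states. A gate may almost erase a unit at one step and then preserve it for $\Theta(t)$ steps. Thus neither numerical inversion nor truncation of BPTT is reliable on this family.

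For other architectures, it is enough to bound gradients along the true trajectory.

**Proposition 2.** *Suppose that conditions 1 and 2 of Definition 2 hold with radius $\rho_0\le1$, and that $\|J_i\|\le A$ on those balls. Suppose also that $\|\partial h_i/\partial h_p\|\le K_0$ for all $p\le i$. Then the run is stable with $\kappa=12\,tAHK_0^2/\rho_0$.*

The functions $\sigma$ and $\tanh$ and their derivatives are bounded on the strip $|\operatorname{Im}z|\le\pi/4$, and an LSTM cell grows by at most 1 per step. So take any LSTM or GRU with squared-error loss whose dimensions, weights, data and $K_0$ are polynomially bounded in $t$. It has $\log\kappa=O(\log t)$, and Theorem 1 gives $O(t\log^2t)$ operations with $O(B+\log^2t)$ bits per unit. By Corollary 1, the memory of $O(1)$ states already allows time $t^{1+o(1)}$ when $B/\log t\to\infty$.

The propositions are proved in Appendix C.

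## 4 Discussion

### 4.1 Optimality

BPTT-FSM improves on schedules that are optimal within their own model, so a useful lower bound must allow arbitrary use of memory.

A *black-box algorithm* makes $T$ calls. Each call names a step $i$, a state and an adjoint, and receives the exact results of the forward and backward operations. Between calls the algorithm keeps $S\ge1$ bits, encoded in any way. Computation, random bits and a call counter are free. The output may be any function of all calls and answers, so the accumulator is free as well. BPTT-FSM is such an algorithm.

**Theorem 2.** *Let $\kappa\ge16$, and let $d\ge2000t^4$ be even. There is a distribution over stable runs with condition number $\kappa$, $K=A=1$, $\rho=1/4$ and $D\le\sqrt d$ such that the following holds. Any black-box algorithm that finds the gradient to error $1/(2\sqrt d)$ in every coordinate, with probability at least $1/2$, has*

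$$
T\ge\frac{t^{1+1/\mu}}{8\log t},\qquad\text{where }\ \mu=\left\lceil\frac{20S}{d\log\kappa}\right\rceil .
$$

For $S=mdB$ we have $\mu\le21mB/\log\kappa$. Together with Corollary 1, this proves (1) for $m\ge C$, $\varepsilon\le1/(2\sqrt d)$, and $\kappa,d$ as in the theorem.

The proof is in Appendix D. It hides a hash chain in the leading $\Theta(\log\kappa)$ bits of the state. It adapts the pebbling reduction of Dwork et al. (2005) and Alwen and Serbinenko (2015), together with the random-rotation method familiar from optimization lower bounds (e.g. Woodworth and Srebro, 2016). Coppersmith and Jakobsson (2002) studied the reversal of hash chains in a pebbling model.

### 4.2 Comparison with checkpointing

The table compares the methods when $\kappa\le(\log t)^{O(1)}$.

| Method | Bits per hidden unit | Operations |
|---|---|---|
| Standard BPTT | $O(tB)$ | $O(t)$ |
| Checkpointing, $\log t$ slots | $O(B\log t)$ | $O(t\log t)$ |
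| Checkpointing, fixed $m$ | $O(B)$ | $\Theta(t^{1+1/m})$ |
| BPTT-FSM, $M=\lceil\log t\rceil$ | $O(B+\log t\log\log t)$ | $O(t\log^2t)$ |
| BPTT-FSM, $M=\lceil\log t/\log\log t\rceil$ | $O(B)$ | $O(t\log^3t)$ |

These are asymptotic results. We have not tuned the constants or run experiments, and we claim no speed-up at present training precisions. The method needs an accumulator, since no single sweep produces the final value of a gradient entry. When $\log\kappa$ is comparable to $B$, the exponent has the same order as for checkpointing, and Theorem 2 shows that this is unavoidable in the worst case. The logarithmic factors in (1), and the trade-off for narrow networks, remain open.

## 5 Conclusion

We have determined the worst-case trade-off between memory and time for differentiating wide, stable recurrent networks, up to a constant in the exponent and logarithmic factors. The working precision is paid for once, and each further checkpoint costs only about the logarithm of the condition number. In particular, well-conditioned nonlinear networks can be differentiated in nearly linear time within a constant multiple of the memory used to run them.

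## A Pseudocode for BPTT-FSM

The four vectors are the two slots `X[0]` and `X[1]`, the working state `z`, and the adjoint `λ`.

```
Gradient():
    X[0] ← h0 rounded to precision β;   X[1] ← 0;   g ← 0
    for q = 1, ..., M:
        w ← q·2^(-b);   weight ← (-1)^(q-1)·binom(M, q);   λ ← 0
        Sweep(0, 0)
    return g

Sweep(j, p):
    top ← j mod 2;   other ← 1 - top
    for digit = k-1, ..., 0:
        p' ← p + digit·k^(M-1-j)
        if p' < t:
            z ← F(p→p')(X[top])
            if j = M-1:
                (λ, increment) ← Backward(p'+1, z, λ)
                g ← g + weight·increment
            else:
                X[other] ← z + w·X[other]          (push)
                Sweep(j+1, p')
                z ← F(p→p')(X[top])
                X[other] ← (X[other] - z)/w        (pop)
```

**Proposition 3.** *A sweep leaves both slots unchanged. It performs backward operations $t,\dots,1$ in that order, and at most $4Mt^{1+1/M}$ forward operations. The state used at step $i$ is given by (3) and (5), with $p_j=k^{M-j}\lfloor(i-1)/k^{M-j}\rfloor$.*

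*Proof.* A call at depth $M-1$ does not change the slots. If calls at depth $j+1$ restore the slots, then the two evaluations of $F$ at depth $j$ agree, and the pop undoes the push. By induction, every call restores the slots.

The loops enumerate the base-$k$ digits of $i-1$ in decreasing order. When step $i$ is reached, the only pushes not yet undone are those at $p_1,\dots,p_{M-1}$. This gives (3) and (5).

A call responsible for $n$ steps makes at most $k$ iterations. Each costs at most $2n$ forward operations, excluding the recursive call and including one to rebuild the core's internal state before a backward operation. The calls at each depth partition the sequence. The total is therefore at most $2kMt\le4Mt^{1+1/M}$. ∎

## B Upper bound for BPTT-FSM

### B.1 A sweep as a holomorphic function

We handle the coupling and the rounding together by giving each a complex variable.

For a fixed $i$, the computation of $z_{i-1}$ by (3) and (5) contains at most $t+M\le2t$ roundings. There is one for $h_0$, one at the start of each of the $M$ applications of $F$, and one for each of the $i-1$ forward operations. Each backward operation contains two more, one for the adjoint and one for the increment.

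An *error pattern* assigns a fixed vector of maximum norm at most $2^{-\beta}$ to each of these roundings. Given a pattern and $w,\zeta\in\mathbb C$, evaluate (3), (5) and (2) with the exact holomorphic maps. In place of each rounding, add $\zeta$ times its assigned vector. Call the accumulated gradient $G(w,\zeta)$.

The function $G(w,0)$ does not depend on the pattern, and $G(0,0)=\nabla_\theta\mathcal L$. Put

$$
R=\frac1{4M\kappa},\qquad Z=2^{\beta-B-1},\qquad\Gamma=4t^2KA^2 .
$$

**Proposition 4.** *Fix any error pattern, and let $|w|<R$ and $|\zeta|<Z$. Then every vector representing time $p$ in (3) or (5) lies in $\mathcal B_p$, and every adjoint has $\|\lambda_p\|_*\le2tKA$. On this domain, $G$ is holomorphic and $\|G\|_\infty\le\Gamma$.*

*Proof.* Fix $i$ and follow the computation of $z_{i-1}$. It starts from $h_0$ and consists of exact core applications and additive perturbations. We argue by induction along it, assuming that all earlier vectors lie in their balls.

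For $v\in\mathcal B_{p-1}$, convexity of the ball gives

$$
f_p(v)-h_p=\bar J_p\,(v-h_{p-1}),\qquad\bar J_p=\int_0^1J_p\big(h_{p-1}+u(v-h_{p-1})\big)\,du .
$$

A product of consecutive matrices $\bar J_p$ is an average of the products in condition 3, so its norm is at most $K$. The current deviation from the true trajectory is a sum of perturbations, each multiplied by such a product or by the identity. Its norm is thus at most $K$ times the sum of their norms.

There are fewer than $M$ perturbations of the form $wx_{j-1}$. Each has norm at most $R(H+\rho)\le2RH$. There are at most $2t$ rounding perturbations, each of norm at most

$$
DZ2^{-\beta}=D2^{-B-1}\le\frac{\rho}{4tK}.
$$

The deviation is therefore at most $2KMRH+\rho/2=3\rho/4$, which completes the induction. All maps are evaluated inside their domains, so $G$ is holomorphic.

An error added to the adjoint has dual norm at most $d2^{-B-1}\le1$. Unrolling (2) and using condition 3 at the points $z_j\in\mathcal B_j$ gives

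$$
\|\lambda_p\|_*\le tK(A+1)\le2tKA.
$$

Each of the $t$ gradient increments then has maximum norm at most $2tKA^2+A+1\le4tKA^2$. ∎

### B.2 Proof of Theorem 1

The operation counts follow from Proposition 3. Put $w_q=q2^{-b}$. By (7), for $1\le q\le M$,

$$
w_q/R\le4M^2\kappa\,2^{-b}\le2^{-(s+1)},\qquad Z=2^{(s+1)M+1}.
$$

*Rounding error.* For sweep $q$, take the pattern of errors that the sweep actually commits. By Propositions 3 and 4, $\hat g(w_q)=G(w_q,1)$. Each coordinate of $G(w_q,\zeta)-G(w_q,0)$ vanishes at $\zeta=0$ and is bounded by $2\Gamma$ on $|\zeta|<Z$. The Schwarz lemma gives

$$
\|\hat g(w_q)-G(w_q,0)\|_\infty\le2\Gamma/Z=\Gamma\,2^{-(s+1)M}. \tag{9}
$$

*Extrapolation error.* Let $\Pi(w)$ be the Taylor polynomial of $G(w,0)$ of degree $M-1$. By Cauchy's estimate, the $n$th Taylor coefficient has maximum norm at most $\Gamma R^{-n}$. Hence

$$
\|G(w_q,0)-\Pi(w_q)\|_\infty\le\Gamma\sum_{n\ge M}2^{-(s+1)n}\le2\Gamma\,2^{-(s+1)M}. \tag{10}
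$$

The $M$th finite difference of $\Pi$ vanishes, so

$$
\sum_{q=1}^M(-1)^{q-1}\binom Mq\Pi(w_q)=\Pi(0)=\nabla_\theta\mathcal L .
$$

The absolute values of the weights sum to less than $2^M$. Using (9), (10), $sM\ge2B+2$ and $\Gamma\le\varepsilon2^{2B}$, we obtain

$$
\|\hat g-\nabla_\theta\mathcal L\|_\infty\le3\Gamma\,2^{-sM}\le\varepsilon .
$$

*Memory.* We have $M\le B$ and $sM\le2B+2+M$. Therefore $\beta=O(B)$ and $Mb=O(B+M\log(M\kappa))$.

By induction from (3), the coordinates of $x_j$ are multiples of $2^{-\beta-jb}$. By Proposition 4, they are at most $2H$ in absolute value. This gives the stated bound for the slots.

The working state, adjoint and accumulator hold multiples of $2^{-\beta}$. Their coordinates are bounded by $2H$, $2tKAD$ and $2^M\Gamma$ respectively, so $O(B)$ bits suffice for each. The control state consists of $q$, $j$, the $M$ digits and a step counter, which take $O(\log t)$ bits. ∎

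### B.3 Proof of Corollary 1

Let $M_0=\lceil\log t/\log\log t\rceil$. Then $t^{1/M_0}\le\log t$ and $M_0\log M_0=O(\log t)=O(B)$. For $M\le M_0$, Theorem 1 therefore uses at most $C_0d(B+M\log\kappa)$ bits, for an absolute constant $C_0$.

Put $C=4C_0$ and choose

$$
M=\min\left\{M_0,\ \left\lfloor\frac{mB}{2C_0\log\kappa}\right\rfloor\right\}.
$$

The memory is at most $mdB$. Since $m\ge C$ and $B\ge\log\kappa$, the floor is at least $mB/(C\log\kappa)\ge1$. Thus $t^{1/M}\le t^{C\log\kappa/(mB)}\log t$, which proves the first claim.

If $\kappa\le(\log t)^{O(1)}$, take $M=M_0$ and note that $M_0\log\kappa=O(\log t)$. ∎

## C Estimates of the condition number

### C.1 Proof of Proposition 1

Use the norm $\|h\|=\max_l\gamma^{L-l}\|h^l\|_\infty$. Real states remain in $[-1,1]^d$, so we may take $D=H=\gamma^{L-1}$. Take $\rho=1$. All coordinates then have modulus at most 2 on the balls.

For $|\operatorname{Im}z|\le1/10$, we have

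$$
|\tanh z|\le1,\qquad|\tanh'z|\le2,\qquad|1-\sigma(z)|+\tfrac12|\sigma(z)|\le1. \tag{11}
$$

To see this, write $z=u+\mathrm iv$. The first bound follows from

$$
|\tanh z|^2=\frac{\sinh^2u+\sin^2v}{\sinh^2u+\cos^2v}.
$$

The second follows from $\tanh'=1-\tanh^2$, and the third from $|1+e^z|\ge1+e^u/2$.

We show by induction on $l$ that $\tilde h^l$ is holomorphic on the ball, and that its derivative in any direction of norm 1 has maximum norm at most $\gamma^{l-L}$. This is trivial for $l=0$.

Assume it for $l-1$. Both pre-activations of layer $l$ then have derivatives bounded by

$$
\frac{\gamma^{l-L}}{20}+\frac\gamma{20}\,\gamma^{l-1-L}=\frac{\gamma^{l-L}}{10}\le\frac1{10}.
$$

They are real at the centre of the ball, so (11) applies throughout it. Differentiate (8), using $\sigma'=\sigma(1-\sigma)$, $|1-r^l|\le1$ and $|y^l-h^l|\le3$. Each coordinate of the derivative of $\tilde h^l$ is bounded by

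$$
\gamma^{l-L}\left(|1-r^l|+\frac{3+2}{10}\,|r^l|\right)\le\gamma^{l-L}.
$$

This completes the induction and shows that $\|J_i\|\le1$ on the ball. Hence $K=1$ and $\kappa=2\gamma^{L-1}$.

Finally, $P_i,a_i,c_i$ are sums and products of the same bounded holomorphic functions, the weights and the data. Condition 2 therefore holds for some $A$, which affects $B$ but not $\kappa$. ∎

### C.2 Proof of Proposition 2

The Schwarz lemma on complex lines through $h_{i-1}$ gives

$$
\|J_i(z)-J_i(h_{i-1})\|\le2A\|z-h_{i-1}\|/\rho_0.
$$

Take $\rho=\rho_0/(2tAK_0)$. On $\mathcal B_{i-1}$, this difference is then at most $\delta=1/(tK_0)$.

Expand a product of $n\le t$ Jacobians into true Jacobians and differences. A term with $r$ differences contains at most $r+1$ blocks of consecutive true Jacobians, each of norm at most $K_0$. The product is therefore bounded by

$$
\sum_{r=0}^n\binom nr\delta^rK_0^{r+1}=K_0(1+1/t)^n\le3K_0 .
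$$

Taking $K=3K_0$ gives the stated value of $\kappa$. ∎

## D Lower bound for black-box algorithms

We may assume $1\le T\le t^2$. By averaging, we may also fix the algorithm's random bits.

### D.1 The networks

Put $n=d/2$, and write states as $(u,v)\in\mathbb R^n\times\mathbb R^n$, with norm $\max(\|u\|_\infty,\|v\|_2)$. Let $\mathcal Y=\{1,\dots,\lfloor\kappa/8\rfloor\}^n$ be the set of *keys*, and let $N=|\mathcal Y|$. For $\kappa\ge16$ we have $\lfloor\kappa/8\rfloor\ge\max(2,\kappa^{1/5})$. Consequently,

$$
N^{\mu/2}\ge2^S,\qquad N\ge2^n\ge64t^{10}. \tag{12}
$$

Choose uniformly random functions $\pi_i:\mathcal Y\to\mathcal Y$, and Haar-random orthogonal matrices $U_{i,y}\in\mathbb R^{n\times n}$, all independent. Fix a smooth function $\chi$ that equals 1 on $\|u\|_\infty\le1/4$ and 0 on $\|u\|_\infty\ge1/3$. With $y$ the key obtained by rounding each coordinate of $u$ to the nearest allowed value, set

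$$
f_i(u,v)=\chi(u-y)\,\big(\pi_i(y),\,U_{i,y}v\big).
$$

In the first core, replace $v$ by $v+\theta$, and evaluate the run at $\theta=0$. The only nonzero loss is $\ell_t(u,v)=\chi(u-y)\,e_1^\top U_{t,y}v$. The initial state is $(y_0,0)$, for a fixed key $y_0$.

The trajectory is $h_i=(y_i,0)$, where $y_i=\pi_i(y_{i-1})$. Write $U_i=U_{i,y_{i-1}}$. Within distance $1/4$ of the trajectory, core $i$ is affine with Jacobian $\operatorname{diag}(0,U_i)$. The run is thus stable with $K=A=1$, $\rho=1/4$ and $H=\kappa/8$. Its gradient is the unit vector $\nu_0$, where

$$
\nu_t=e_1,\qquad\nu_{i-1}=U_i^\top\nu_i.
$$

The answer to a call at step $i$ with key $y$ is determined by the call, the value $\pi_i(y)$, one product with $U_{i,y}$, and one product with $U_{i,y}^\top$. We say that the call **hits** $i$ if $y=y_{i-1}$.

### D.2 The steps must be hit in reverse order

Put $\tau_{t+1}=0$. Let $\tau_i$ be the number of the first call after $\tau_{i+1}$ that hits $i$, or $\infty$ if there is none.

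**Proposition 5.** *The probability that the algorithm succeeds and $\tau_1=\infty$ is at most $1/8$.*

*Proof.* Condition on the functions $\pi_i$ and on all matrices other than $U_1,\dots,U_t$. Consider an observer who sees the two products behind every call. The observer is also shown $\nu_{i-1}=U_i^\top\nu_i$ just before call $\tau_i$. Vectors not shown during the run are shown afterwards, in decreasing order of $i$.

Everything the observer learns is an adaptively chosen product with one $U_i$ or its transpose. At any moment, $U_i$ is known on a subspace $X_i$, with image $Y_i$. By invariance of Haar measure and induction on the products, its conditional law on $X_i^\perp$ is that of a uniformly random isometry onto $Y_i^\perp$. Until $\nu_{i-1}$ is shown, $\dim X_i=\dim Y_i\le2T$.

Let $Y_0$ be the span of the output if $\tau_1=\infty$, and $\{0\}$ otherwise. It is determined before $\nu_0$ is shown. Let $\delta_i$ be the length of the projection of $\nu_i$ onto $Y_i$ at the moment $\nu_i$ is shown, with $\delta_t=0$.

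No call hits $i$ between the showing of $\nu_i$ and that of $\nu_{i-1}$, so $Y_i$ does not change in between. Hence $\nu_{i-1}$ is the sum of a vector of length $\delta_i$ and a vector that is conditionally uniform on a sphere of radius at most 1 in $X_i^\perp$. The projection of the latter onto $Y_{i-1}$ has expected squared length at most $2T/(n-2T)$. Summing over $i$, and using $n\ge1000t^4$, gives

$$
\mathbb E\,\delta_0\le t\sqrt{\frac{2T}{n-2T}}\le\frac1{16}.
$$

A successful output is within Euclidean distance $1/2$ of $\nu_0$. If also $\tau_1=\infty$, then $\delta_0\ge1/2$. Markov's inequality finishes the proof. ∎

### D.3 Memory holds few keys

Say that step $j\ge2$ is **recalled after $\tau$** if, among the calls after call $\tau$, some call hits $j$ before any call hits $j-1$.

**Proposition 6.** *With probability at least $7/8$, there is no $\tau$ after which $\mu$ different steps are recalled.*

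*Proof.* Condition on all the matrices. Generate $\pi_i$ by drawing independent uniform keys $y_1,\dots,y_t$ and independent uniform functions $\pi'_i$. Set $\pi_i(y_{i-1})=y_i$, and $\pi_i=\pi'_i$ elsewhere.

Fix a time $\tau$, a memory content, a set $I\subseteq\{2,\dots,t\}$ of size $\mu$, and a call number $n_j$ for each $j\in I$. Run the algorithm from that time and memory content. Let $E$ be the event that every $j\in I$ is recalled, with its first hit at call $n_j$.

Condition further on all $\pi'_i$, and on all keys except $(y_{j-1})_{j\in I}$. We claim that at most one value of these $\mu$ missing keys is consistent with $E$. Indeed, assuming $E$, we can recover them by replaying the algorithm:

- For $j\in I$, a call at step $j$ before $n_j$ is not a hit, and call $n_j$ displays $y_{j-1}$. So every hit can be recognized when it occurs.
- A call that is not a hit is answered using $\pi'_j$.
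- A hit at $j$ is answered using $y_j$. If $j+1\notin I$, this key is given. Otherwise $j+1$ is recalled, so $y_j$ has already been displayed.

Thus $\Pr(E)\le N^{-\mu}$. A union bound over the fixed choices, together with (12), bounds the failure probability by

$$
T\,2^S\,(tT/N)^\mu\le2^S(t^5/N)^\mu\le\tfrac18\,2^SN^{-\mu/2}\le\tfrac18 . \qquad∎
$$

### D.4 Proof of Theorem 2

The algorithm succeeds with probability at least $1/2$. By Propositions 5 and 6, there is an execution in which $\tau_t<\dots<\tau_1\le T$ and fewer than $\mu$ steps are recalled after each time. In particular, $T\ge t$.

Put $k=\lfloor(t/2)^{1/\mu}\rfloor$, and suppose that $T<t(k-1)/(2\mu)$. For $0\le r<\mu$,

$$
\sum_{t/2<i\le t}(\tau_{i-k^r}-\tau_i)\le k^rT,
$$

because each gap $\tau_{j-1}-\tau_j$ is counted at most $k^r$ times. Hence some $i>t/2$ satisfies

$$
\sum_{r=0}^{\mu-1}\frac{\tau_{i-k^r}-\tau_i}{k^r}\le\frac{2\mu T}{t}<k-1 .
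$$

For each $r$, consider the calls in $(\tau_i,\tau_{i-k^r}]$ and the steps in $I_r=(i-k^{r+1},\,i-k^r]$. There are $(k-1)k^r$ such steps, and fewer such calls. The calls hit the largest step of $I_r$, but cannot hit all its steps. So they hit some $j\in I_r$ without hitting $j-1\in I_r$, and this $j$ is recalled after $\tau_i$.

The intervals $I_r$ are disjoint, so $\mu$ steps are recalled after $\tau_i$. This is a contradiction, and therefore

$$
T\ge\frac{t\big((t/2)^{1/\mu}-2\big)}{2\mu}.
$$

If $(t/2)^{1/\mu}\ge4$, then $\mu\le\log t$, and the right-hand side is at least $t^{1+1/\mu}/(8\log t)$. Otherwise $t^{1/\mu}<8$, and the same bound follows from $T\ge t$. ∎
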